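\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{On Explicit Nonlinear Restricted Isometries of Near-Optimal Length with Applications to Hard Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matrix compresses all $s$-sparse vectors in $\R^n$ to length $O(s\log(en/s))$ while nearly preserving their distances, inner products and margins. Known explicit matrices need a length that is larger by a fixed power of $s$. We show that this loss disappears if the compression may be piecewise linear. For every $\alpha>0$ and all $s$ and $n$, we give an explicit map of length $s^{1+\alpha}(\eps^{-1}\log n)^{O(1)}$ that preserves every distance between $s$-sparse vectors within a factor $1\pm\eps$. It can be evaluated in $s(\eps^{-1}\log n)^{O(1)}$ operations. The construction works in $\ell_p$ for every $1<p<\infty$. A refinement with random graphs shows that the optimal length in every such $\ell_p$ is $\Theta(s\log(en/s))$, whereas linear maps need length $\Omega(s^p)$ when $p\ne2$ and $n$ is large. The proofs rest on a thresholding rule on lossless expanders that removes overloaded buckets and nearly preserves all differences. As an application, one deterministic map preserves the margin and the hard-SVM generalization bound of all large-margin distributions on sparse data.
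\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed learning, a classifier is trained on short images of the data. The subject grew out of the observation that a large margin survives random projection \cite{balcan}, and it was linked to compressed sensing in \cite{calderbank}. McVay, Liu and Narayanan \cite{mcvay} isolated a geometric condition behind these results: a distribution stays linearly separable under a matrix that changes inner products by less than the squared margin. They deduced that, for $s$-sparse data in $\R^n$ with fixed radius and margin, a sub-Gaussian matrix with $O(s\log(en/s))$ rows suffices.

That matrix is random, and no efficient way is known to certify that a given draw works. One would like a single compression rule, specified in advance, that provably preserves the geometry of all sparse vectors. For matrices, this is the problem of explicit restricted isometries \cite{tao}. Constructions based on coherence, such as \cite{devore}, have length about $s^2$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{bourgain} lowered the exponent slightly when $n$ is close to $s^2$; see also \cite{ford}. The best exponent that we know of in the literature is due to K\"ummerle and Mixon \cite{kummerle}, whose matrices of length $m$ handle sparsity $m^{2/3-o(1)}$.

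A learning algorithm does not need the compression to be linear. It needs the compression to be cheap and to preserve geometry. We therefore allow piecewise linear maps, and we keep the full requirement that every distance between sparse vectors be preserved within a factor $1\pm\eps$. Short injective encodings do not meet this requirement, since it covers pairs that are arbitrarily close and have different supports. Our main result meets it explicitly, for all $n$, with length $s^{1+\alpha}$ times a polylogarithmic factor. The map is a thresholded form of feature hashing \cite{weinberger}. We do not construct a matrix, and we claim no progress on the linear problem.

Our results differ from earlier work on sparse vectors in two further ways. First, they hold in every $\ell_p$ with $1<p<\infty$. Expander matrices give the optimal length for $p=1$ \cite{berinde}, and Gaussian matrices do so for $p=2$. For every other finite $p$, Allen-Zhu, Gelashvili and Razenshteyn \cite{allenzhu} proved that matrices need $\Omega(s^p)$ rows once $n$ is a large enough power of $s$. We show that the optimal length of a general map is $\Theta(s\log(en/s))$. Second, the results are uniform over all sparse vectors, with arbitrary signs. The closest nonlinear result is that of Silwal, Woodruff and Zhang \cite{silwal}, who take a maximum in each bucket of a random hash. They embed a fixed finite set $X$ of nonnegative sparse vectors with length of order $s\log(s|X|)$. For a net of all nonnegative sparse vectors, this is quadratic in $s$.

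Three ingredients of our proof are borrowed. The peeling of unique neighbors is standard for expander codes \cite{sipser}. The estimate of collisions adapts the one in \cite{berinde}. Passing a shrinking set of crowded coordinates to further rounds is familiar from online matching on expanders \cite{musatov}. The new step is to carry out these rounds for real vectors in a way that nearly preserves differences.

Section~\ref{sec:main} states the main results and the thresholding rule. Section~\ref{sec:length} derives the explicit bounds on the compression length, together with a lower bound. Section~\ref{sec:gen} treats hard-SVM. The main proofs are in Section~\ref{sec:proofs}.

\section{Problem setup and main results}\label{sec:main}
Fix $p\in(1,\infty)$ and write $\|\cdot\|$ for the $\ell_p$ norm. Let $\|x\|_0$ be the number of nonzero entries of $x$, and let
\[
\Sigma_s:=\{x\in\R^n:\|x\|_0\le s\}.
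\]
Throughout, $n\ge2$, $1\le s\le n$, $0<\eps\le1/2$, and $T:=\eps^{-1}\log_2(2n)$.

\begin{definition}[Restricted isometry]
A map $f:\Sigma_s\to\R^m$ is an {\em $\eps$-isometry of length $m$} if
\[
(1-\eps)\|x-y\|\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|\qquad\text{for all }x,y\in\Sigma_s.
\]
It is {\em homogeneous} if $f(cx)=cf(x)$ for all $c\in\R$.
\end{definition}

We call $f$ {\em explicit} if a deterministic polynomial-time algorithm, given $n,s,\eps$ and the nonzero entries of $x$, lists the nonzero entries of $f(x)$. Arithmetic operations and comparisons on real numbers have unit cost.

\begin{theorem}[Explicit compression]\label{thm:explicit}
For every $p\in(1,\infty)$ and $\alpha\in(0,1]$ there is a constant $C$ such that, for all $n,s,\eps$, there is an explicit homogeneous $\eps$-isometry on $\Sigma_s$ of length
\[
m\le s^{1+\alpha}\,T^{C}
\]
that can be evaluated in $sT^C$ operations. There is also one whose length and evaluation cost are both at most $s\exp(C\log^3T)$.
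\end{theorem}

\begin{theorem}[Optimal length]\label{thm:optimal}
For every $p\in(1,\infty)$ and all $n,s,\eps$, the least length $m$ of an $\eps$-isometry on $\Sigma_s$ satisfies
\[
c\,s\log(en/s)\le m\le \exp\!\big(C_p\,\eps^{-p}\log(1/\eps)\big)\,s\log(en/s),
\]
where $c>0$ is an absolute constant and $C_p$ depends only on $p$.
\end{theorem}

The upper bound in Theorem~\ref{thm:optimal} uses random graphs, and its new content is the case $p\neq2$. Both theorems start by copying each coordinate into several buckets.

\begin{definition}[Lossless expander]
A {\em $(K,\delta)$-expander} is a simple bipartite graph between the coordinates $[n]$ and a set of $M$ {\em buckets} with the following properties. Every coordinate has degree $D\ge1/\delta$, and every set $S$ of at most $K$ coordinates has at least $(1-\delta)D|S|$ neighbors.
\end{definition}

Let $E$ be the edge set, and write $i\sim b$ if $ib\in E$. For $x\in\R^n$ and $v\in\R^E$, put
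\[
(Jx)_{ib}:=x_i,\qquad \|v\|_E:=D^{-1/p}\|v\|,\qquad (Hv)_b:=D^{-1/p}\sum_{i\sim b}v_{ib}.
\]
Thus $\|Jx\|_E=\|x\|$. Linear hashing is the map $HJ$. It fails for $p>1$ because all $s$ entries of $x$ can fall into one bucket. Deleting the small entries of such a bucket creates two new difficulties. A coordinate may be deleted from all its buckets, and a change in one coordinate may alter what is deleted from many others. The following rule handles both.

For a finite list $u$ of nonnegative numbers, let $u_{(1)}\ge u_{(2)}\ge\cdots$ be its decreasing rearrangement, padded with zeros. Define the {\em window average}
\[
W_k(u):=\frac1k\sum_{j=k+1}^{2k}u_{(j)}.
\]
Take real parameters $0<\sigma\le1/2$ and $\lambda\ge1$, an integer $\Lambda$, and a $(K,\delta)$-expander, where
\begin{align}
\Lambda\ge(8\lambda/\sigma^2)^{p/(p-1)}\qquad\text{and}\qquad 2\delta\le\big(\sigma/(8\Lambda)\big)^p.\label{eq:par}
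\end{align}
Let $q:=\lfloor\sigma^pD\rfloor$. Since $D\ge1/\delta\ge\sigma^{-p}$, we have
\begin{align}
\sigma^p/2\le q/D\le\sigma^p\le1/2.\label{eq:q}
\end{align}

\begin{definition}[Thresholding rule]
For thresholds $t\in[0,\infty)^M$ and $a\ge0$, let
\begin{align*}
c^t_b(a)&:=\min\{a,t_b\}, & \theta^t_i(a)&:=W_q\big((c^t_b(a))_{b\sim i}\big),\\
r^t_i(a)&:=\min\{a,\lambda\theta^t_i(a)\}, & z^t_{ib}(a)&:=a-\max\{r^t_i(a),c^t_b(a)\}.
\end{align*}
Extend $r^t_i$ and $z^t_{ib}$ to odd functions on $\R$. For $x\in\R^n$, define
\[
\tau_b(x):=W_\Lambda\big((|x_i|)_{i\sim b}\big),\qquad r(x)_i:=r_i^{\tau(x)}(x_i),\qquad z(x)_{ib}:=z_{ib}^{\tau(x)}(x_i).
\]
\end{definition}

The vector $z(x)\in\R^E$ is the part of $x$ that is placed in the buckets now. The vector $r(x)\in\R^n$ is the part that is postponed. The next proposition is the main step toward both theorems.

\begin{prop}[Stability of thresholding]\label{prop:key}
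Assume \eqref{eq:par}. Let $x,y\in\R^n$ satisfy $|\supp x\cup\supp y|\le K$. Put $h:=x-y$, let $t$ be the entrywise maximum of $\tau(x)$ and $\tau(y)$, and define
\[
\rho_i:=r^t_i(x_i)-r^t_i(y_i),\qquad \Gamma:=\Lambda D^{-1/p}\|\tau(x)-\tau(y)\|.
\]
Then:
\begin{itemize}
\item[(i)] $z(x)$ has at most $2\Lambda$ nonzero entries in each bucket, $\supp r(x)\subseteq\supp x$, and $\|r(x)\|_0\le\sqrt\delta\,\|x\|_0$;
\item[(ii)] each $\rho_i$ lies between $0$ and $h_i$, and $\|r(x)-r(y)-\rho\|\le2\sigma\|h\|$;
\item[(iii)] $\|z(x)-z(y)-J(h-\rho)\|_E\le6\sigma\|h\|$;
\item[(iv)] $\big|\,\|Hz(x)-Hz(y)\|-\|h-\rho\|\,\big|\le4\Gamma+7\sigma\|h\|$.
\end{itemize}
\end{prop}

Proposition~\ref{prop:key} is proved in Section~\ref{pf:key}. Theorem~\ref{thm:explicit} is deduced in Section~\ref{sec:length}, and Theorem~\ref{thm:optimal} is proved in Section~\ref{pf:optimal}.

\section{Bounds on the compression length}\label{sec:length}
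If we repeat the thresholding rule until nothing is postponed, every bucket receives only a few entries. A second, much smaller expander can then compress each bucket linearly. This gives the following result, proved in Section~\ref{pf:transfer}.

\begin{prop}\label{prop:transfer}
For all $n,s,\eps$ there are $L$ and $\delta$, with $L$ and $1/\delta$ at most $T^{C_p}$, such that the following holds. Take a $(2s,\delta)$-expander with degree $D$ and $M$ buckets, and an $(L,\delta)$-expander with degree $D'$ and $M'$ buckets, both on $[n]$. They determine a homogeneous $\eps$-isometry on $\Sigma_s$ of length $MM'$. It can be evaluated with $O(sDD'\log^2(2sDD'))$ operations and neighbor queries.
\end{prop}

We use two known families of explicit expanders. In both, the $j$th neighbor of a coordinate can be computed deterministically in time polynomial in $\log n$ and $\log(1/\delta)$.

\begin{theorem}[\cite{guv,crvw}]\label{thm:exp}
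Let $2\le K\le n$ and $0<\delta\le1/2$. There are explicit bipartite graphs with $n$ left vertices of degree $D$ and $M$ right vertices, in which every left set $S$ with $|S|\le K$ has at least $(1-\delta)D|S|$ neighbors, with either of the following parameters:
\begin{itemize}
\item[(a)] $D=O\big((\delta^{-1}\log n\log K)^{1+1/\alpha}\big)$ and $M\le D^2K^{1+\alpha}$, for any fixed $\alpha>0$ \cite{guv};
\item[(b)] $D$ and $M/K$ are at most $\exp\big(O(\log^3(\delta^{-1}\log_2(2n)))\big)$ \cite{crvw}.
\end{itemize}
\end{theorem}

To match our definition, append the edge label to the name of each bucket, which makes the graph simple. Then take $\lceil1/\delta\rceil$ disjoint copies of the bucket side, which makes the degree at least $1/\delta$. Both steps preserve the expansion, and together they multiply $M$ by $D\lceil1/\delta\rceil$. If $K>n$, we use the graph for $K=n$.

\medskip\noindent{\em Proof of Theorem~\ref{thm:explicit}:} Apply Proposition~\ref{prop:transfer}. For the second graph, family (a) gives $D',M'\le T^{O(1)}$. For the first graph, family (a) gives $D\le T^{O(1)}$ and $M\le s^{1+\alpha}T^{O(1)}$, which proves the first claim. Using family (b) for the first graph proves the second claim. \hfill$\blacksquare$

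\medskip
The next two propositions follow from standard counting arguments, which we include in the appendix.

\begin{prop}\label{prop:random}
For $1\le K\le n$ and $0<\delta<1$ there is a $(K,\delta)$-expander with $O(\delta^{-2}K\log(en/K))$ buckets.
\end{prop}

\begin{prop}\label{prop:lower}
Every $\eps$-isometry on $\Sigma_s$ has length at least $c\,s\log(en/s)$.
\end{prop}

Proposition~\ref{prop:lower} shows that the exponent of $s$ in Theorem~\ref{thm:explicit} cannot be lowered below $1$. The factor $s^\alpha$ comes only from the explicit graphs: with those of Proposition~\ref{prop:random}, the same map has length $sT^{O(1)}$.

\section{Generalization bound for compressed learning with hard-SVM}\label{sec:gen}
In this section $p=2$. Let $\mu$ be a distribution on $\Sigma_s\times\{\pm1\}$ in which both labels occur. Assume that, almost surely,
\begin{align}
\|\mathsf x\|\le R\qquad\text{and}\qquad\mathsf y(\langle w_0,\mathsf x\rangle+b_0)\ge1.\label{eq:sep}
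\end{align}
The margin is $1/\|w_0\|$, and it is at most $R$. The separability theorem of \cite{mcvay} is stated for matrices. The convex hull geometry behind it \cite{bennett} also applies to our maps.

\begin{theorem}\label{thm:svm}
Fix $0<\gamma\le R$, and let $f$ be the first map of Theorem~\ref{thm:explicit} with $\eps=\gamma^2/(6R^2)$. Its length is
\[
s^{1+\alpha}\big((R/\gamma)\log_2(2n)\big)^{O(1)}.
\]
For every $\mu$ that satisfies \eqref{eq:sep} with margin at least $\gamma$, the distribution of $(f(\mathsf x),\mathsf y)$ has radius at most $2R$ and is linearly separable with margin at least $\gamma/\sqrt2$. With probability at least $1-\zeta$ over an i.i.d.\ sample $\mathcal S$, the hard-SVM solution $(\bar w_{\mathcal S},\bar b_{\mathcal S})$ on the compressed sample satisfies
\[
\mathbb P_{(\mathsf x,\mathsf y)\sim\mu}\big[\mathsf y(\langle\bar w_{\mathcal S},f(\mathsf x)\rangle+\bar b_{\mathcal S})\le0\big]=O\!\left(\frac{R^2/\gamma^2+\log(1/\zeta)}{|\mathcal S|}\right).
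\]
\end{theorem}

\noindent{\em Proof:} Since $f(0)=0$, the radius is at most $(1+\eps)R$. Since $f$ is odd,
\[
4\langle f(x),f(x')\rangle=\|f(x)-f(-x')\|^2-\|f(x)-f(x')\|^2.
\]
Squared distances have relative error at most $3\eps$. Hence, for $x,x'\in\Sigma_s$ of norm at most $R$,
\[
|\langle f(x),f(x')\rangle-\langle x,x'\rangle|\le\tfrac{3\eps}4\big(\|x+x'\|^2+\|x-x'\|^2\big)\le3\eps R^2=\gamma^2/2.
\]
Let $\mathcal X^\pm$ be the set of $x\in\Sigma_s$ with $\|x\|\le R$ and $\pm(\langle w_0,x\rangle+b_0)\ge1$. Let $u=\sum_ja_jx_j$ be a convex combination of points of $\mathcal X^+$ minus a convex combination of points of $\mathcal X^-$. Then $\sum_j|a_j|=2$ and $\langle w_0,u\rangle\ge2$, so $\|u\|\ge2\gamma$. The vector $\tilde u=\sum_ja_jf(x_j)$ therefore satisfies
\[
\|\tilde u\|^2\ge\|u\|^2-4\cdot\gamma^2/2\ge2\gamma^2.
\]
The vectors $\tilde u$ form a convex set. Let $v$ be the point of least norm in its closure. Then $\|v\|\ge\sqrt2\gamma$, and $\langle v,\tilde u\rangle\ge\|v\|^2$ for every $\tilde u$. Thus $w=2v/\|v\|^2$ has norm at most $\sqrt2/\gamma$ and satisfies
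\[
\inf_{x\in\mathcal X^+}\langle w,f(x)\rangle-\sup_{x\in\mathcal X^-}\langle w,f(x)\rangle\ge2.
\]
A suitable offset gives the claimed margin.

Finally, Hanneke and Kontorovich \cite{hanneke} show that for a distribution of radius $R'$ and margin $\gamma'$, hard-SVM has error $O(((R'/\gamma')^2+\log(1/\zeta))/|\mathcal S|)$ with probability at least $1-\zeta$. Apply this to the compressed distribution. \hfill$\blacksquare$

\medskip
The bound has the same order as the one before compression, and the only randomness in it is that of the sample.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:key}}\label{pf:key}
We need four lemmas. The first two are elementary and are proved in the appendix.

\begin{lemma}[Collisions]\label{lm:coll}
In a $(K,\delta)$-expander, let $a\in\R^n$ have at most $K$ nonzero entries. Let $v\in\R^E$ satisfy $|v_{ib}|\le|a_i|$ and have at most $L$ nonzero entries in each bucket. Then
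\[
\big|\,\|Hv\|-\|v\|_E\big|\le(L+1)(2\delta)^{1/p}\|a\|.
\]
\end{lemma}

Under \eqref{eq:par} and for $L\le4\Lambda$, the lemma gives
\begin{align}
\big|\,\|Hv\|-\|v\|_E\big|\le\sigma\|a\|\qquad\text{and}\qquad\|Hv\|\le2\|a\|.\label{eq:coll}
\end{align}

\begin{lemma}[Order statistics]\label{lm:order}
Let $u,u'$ be nonnegative lists with the same index set, and let $I$ be a set of $L$ ranks. Then $\sum_{j\in I}|u_{(j)}-u'_{(j)}|$ is at most the sum of the $L$ largest of the numbers $|u_i-u'_i|$.
\end{lemma}

The third lemma describes the rule when the thresholds do not move.

\begin{lemma}[Fixed thresholds]\label{lm:fixed}
Fix $t\in[0,\infty)^M$ and $i\in[n]$.
\begin{itemize}
\item[(a)] The function $r_i^t$ is concave on $[0,\infty)$. Both $r_i^t$ and $z^t_{ib}$ are nondecreasing and $1$-Lipschitz on $\R$.
\item[(b)] If $|a|\le t_b$, then $z^t_{ib}(a)=0$.
\item[(c)] For all but at most $2q$ buckets $b\sim i$, the identity $z^t_{ib}(a)=a-r^t_i(a)$ holds for every $a\in\R$.
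\end{itemize}
\end{lemma}

\noindent{\em Proof:} All the functions vanish at $0$, so by oddness it suffices to treat $a\ge0$. Let $t_{(1)}\ge\dots\ge t_{(D)}$ be the thresholds of the buckets adjacent to $i$. Then
\begin{align}
\theta_i^t(a)=\frac1q\sum_{j=q+1}^{2q}\min\{a,t_{(j)}\}.\label{eq:theta}
\end{align}
Hence $r_i^t$ is concave and nondecreasing, with $0\le r_i^t(a)\le a$. Such a function is $1$-Lipschitz. It follows that $\max\{r^t_i,c^t_b\}$ is nondecreasing and $1$-Lipschitz, and so is $z^t_{ib}$. This proves (a).

If $a\le t_b$, then $c_b^t(a)=a$, which proves (b). If $b$ is not among the first $2q$ buckets in the above order, then $c^t_b(a)\le\theta^t_i(a)\le r^t_i(a)$, which proves (c). \hfill$\blacksquare$

\medskip
From now on, $x,y,h,t,\Gamma$ are as in the proposition. For $w\in\{x,y\}$, let $\bar r(w)_i:=r^t_i(w_i)$ and $\bar z(w)_{ib}:=z^t_{ib}(w_i)$. The last lemma shows that replacing $\tau(w)$ by the common thresholds $t$ changes little.

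\begin{lemma}[Moving thresholds]\label{lm:moving}
For $w\in\{x,y\}$,
\begin{align*}
\|r(w)-\bar r(w)\|&\le\sigma\|h\|,\\
\|z(w)-\bar z(w)\|_E&\le2\sigma\|h\|,\\
\|Hz(w)-H\bar z(w)\|&\le2\Gamma+2\sigma\|h\|.
\end{align*}
\end{lemma}

\noindent{\em Proof:} Let $d_b:=|\tau_b(x)-\tau_b(y)|$. By Lemma~\ref{lm:order}, $\Lambda d_b$ is at most the sum of the $\Lambda$ largest values $|h_i|$ with $i\sim b$. Place these values on their edges and apply \eqref{eq:coll} with $a=h$. This gives $\Gamma\le2\|h\|$.

Call an edge $ib$ {\em active} if $|w_i|>\tau_b(w)$. Since $W_\Lambda(u)\ge u_{(2\Lambda)}$, each bucket has at most $2\Lambda$ active edges. Put
\[
g_{ib}:=c_b^t(|w_i|)-c_b^{\tau(w)}(|w_i|).
\]
Because $\tau_b(w)\le t_b\le\tau_b(w)+d_b$, we have $0\le g_{ib}\le d_b$, and $g$ vanishes on inactive edges. Therefore $\|Hg\|\le2\Gamma$. By \eqref{eq:par} we also have
\begin{align}
\|g\|_E\le\Big(\frac{2\Lambda}D\sum_bd_b^p\Big)^{1/p}=2^{1/p}\Lambda^{1/p-1}\Gamma\le4\Lambda^{1/p-1}\|h\|\le\frac{\sigma^2}{2\lambda}\|h\|.\label{eq:g}
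\end{align}

Let $\xi:=r(w)-\bar r(w)$. Lemma~\ref{lm:order} and H\"older's inequality give
\[
|\xi_i|\le\lambda\big|\theta_i^t(|w_i|)-\theta_i^{\tau(w)}(|w_i|)\big|\le\lambda\Big(\frac1q\sum_{b\sim i}g_{ib}^p\Big)^{1/p}.
\]
By \eqref{eq:q} and \eqref{eq:g}, it follows that $\|\xi\|\le\lambda(D/q)^{1/p}\|g\|_E\le\sigma\|h\|$. This is the first claim.

On inactive edges, both $z(w)$ and $\bar z(w)$ vanish by Lemma~\ref{lm:fixed}(b). On active edges,
\[
|z(w)_{ib}-\bar z(w)_{ib}|\le g_{ib}+|\xi_i|.
\]
The second claim follows from $\|g\|_E+\|\xi\|\le2\sigma\|h\|$. For the third, use $\|Hg\|\le2\Gamma$, and apply \eqref{eq:coll} with $a=\xi$ to the vector that equals $|\xi_i|$ on active edges and $0$ elsewhere. \hfill$\blacksquare$

\medskip
We now prove the four parts of the proposition.

{\em Part (i).} The bound on the entries per bucket follows from the count of active edges, and the inclusion of supports is clear. Suppose that $r(x)_i\ne0$. By \eqref{eq:theta}, more than $q$ buckets $b\sim i$ have $\tau_b(x)>0$, and each of them has at least two neighbors in $\supp x$.

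A bucket with $\ell\ge2$ such neighbors contributes $\ell-1\ge\ell/2$ to the difference between the number of edges and the number of neighbors of $\supp x$. By expansion, at most $2\delta D\|x\|_0$ edges from $\supp x$ enter such buckets. Hence
\[
\|r(x)\|_0\le(2\delta D/q)\|x\|_0\le4\delta\sigma^{-p}\|x\|_0\le\sqrt\delta\,\|x\|_0.
\]
The last step uses $\delta\le(\sigma^3/64)^p$, which follows from \eqref{eq:par}.

{\em Part (ii).} We have $\rho=\bar r(x)-\bar r(y)$, so this follows from Lemmas~\ref{lm:fixed}(a) and~\ref{lm:moving}.

{\em Part (iii).} Let $v:=\bar z(x)-\bar z(y)$. By Lemma~\ref{lm:fixed}(a), both $v_{ib}$ and $h_i-\rho_i$ lie between $0$ and $h_i$. By Lemma~\ref{lm:fixed}(c), they are equal for all but $2q$ buckets $b\sim i$. Thus
\begin{align}
\|v-J(h-\rho)\|_E\le(2q/D)^{1/p}\|h\|\le2\sigma\|h\|.\label{eq:v}
\end{align}
Lemma~\ref{lm:moving}, applied to $x$ and to $y$, adds at most $4\sigma\|h\|$.

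{\em Part (iv).} By Lemma~\ref{lm:fixed}(b), $v$ has at most $4\Lambda$ nonzero entries in each bucket. So \eqref{eq:coll} and \eqref{eq:v} give $\big|\,\|Hv\|-\|h-\rho\|\,\big|\le3\sigma\|h\|$. Lemma~\ref{lm:moving} adds at most $4\Gamma+4\sigma\|h\|$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{pf:transfer}
Take $\lambda=1$, $k=\lfloor\log_2s\rfloor+1$, and
\[
\sigma=\frac{\eps}{48k},\qquad \Lambda=\big\lceil(8/\sigma^2)^{p/(p-1)}\big\rceil,\qquad\delta=\frac12\Big(\frac\sigma{8\Lambda}\Big)^p,\qquad L=4\Lambda k.
\]
Then \eqref{eq:par} holds, and $L$ and $1/\delta$ are at most $T^{C_p}$. Using the first graph, define for $x\in\Sigma_s$
\[
x^0:=x,\qquad x^{j+1}:=r(x^j),\qquad Z(x):=\sum_{j=0}^{k-1}z(x^j).
\]
By Proposition~\ref{prop:key}(i), each round at least halves the support, so $x^k=0$. Also, $Z(x)$ has at most $2\Lambda k$ nonzero entries in each bucket.

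Let $x,y\in\Sigma_s$, $h=x-y$ and $h^j=x^j-y^j$. Part (ii) gives $\|h^{j+1}\|\le(1+2\sigma)\|h^j\|$, so $\|h^j\|\le2\|h\|$ for all $j\le k$. Parts (ii) and (iii) give
\[
\|z(x^j)-z(y^j)-J(h^j-h^{j+1})\|_E\le8\sigma\|h^j\|\le16\sigma\|h\|.
\]
The vectors $h^j-h^{j+1}$ sum to $h$. Therefore
\begin{align}
\|Z(x)-Z(y)-Jh\|_E\le16k\sigma\|h\|=\tfrac\eps3\|h\|.\label{eq:Z}
\end{align}

Let $A=H'J'$ be the linear hashing map of the second graph. We have $(L+1)(2\delta)^{1/p}\le k\sigma\le\eps/3$. By Lemma~\ref{lm:coll}, $A$ preserves the norm of every $L$-sparse vector within a factor $1\pm\eps/3$. Let $Z_b(x)\in\R^n$ have entries $Z(x)_{ib}$ for $i\sim b$ and $0$ elsewhere, and define
\[
f(x):=D^{-1/p}\big(AZ_b(x)\big)_{b\in[M]}\in\R^{MM'}.
\]
Each $Z_b(x)-Z_b(y)$ is $L$-sparse. Hence $\|f(x)-f(y)\|$ is within a factor $1\pm\eps/3$ of $\|Z(x)-Z(y)\|_E$. By \eqref{eq:Z}, it lies between $(1-\eps/3)^2\|h\|$ and $(1+\eps/3)^2\|h\|$, so $f$ is an $\eps$-isometry. It is homogeneous because $\tau(cx)=|c|\tau(x)$.

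Each of the $k$ rounds involves only the at most $sD$ edges at $\supp x$, and it is carried out by sorting. The vector $Z(x)$ is supported on these edges. Applying $A$ produces at most $sDD'$ terms, which are collected by one more sort. This gives the stated cost. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{pf:optimal}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound we cannot afford a second graph inside each bucket. We output the bucket sums $Hz(x)$ and keep $r(x)$ in separate coordinates. This causes two errors: the term $\Gamma$ in part (iv), and the loss from splitting $h$ into $h-\rho$ and $\rho$. Averaging over many values of $\Lambda$ and $\lambda$ makes both small.

For $0<\sigma\le1/100$, set $N=\lceil\sigma^{-p}\rceil$. For $l\in[N]$, set
\begin{align}
\lambda_l=\sigma^{l-N},\qquad\Lambda_l=2^{l-1}\big\lceil(8\sigma^{-N-1})^{p/(p-1)}\big\rceil,\qquad\delta=\frac12\Big(\frac\sigma{8\Lambda_N}\Big)^p.\label{eq:stage}
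\end{align}
Every pair $(\lambda_l,\Lambda_l)$ satisfies \eqref{eq:par}. Fix one $(2s,\delta)$-expander. An index $l$ marks the objects of Section~\ref{sec:main} that are built on it with $(\lambda_l,\Lambda_l)$.

\begin{lemma}[One stage]\label{lm:stage}
The map $\Phi(x):=N^{-1/p}\big(Hz^l(x),\,r^l(x)\big)_{l\in[N]}$ is a $20\sigma$-isometry on $\Sigma_s$.
\end{lemma}

\noindent{\em Proof:} Fix $x,y\in\Sigma_s$ and let $h=x-y$. The rank windows $(\Lambda_l,2\Lambda_l]$ are disjoint. By Lemma~\ref{lm:order}, the sum $\sum_l\Lambda_l|\tau^l_b(x)-\tau^l_b(y)|$ is at most the sum of the $2\Lambda_N$ largest values $|h_i|$ with $i\sim b$. So \eqref{eq:coll}, with $\Lambda=\Lambda_N$, gives
\[
\sum_l\Gamma_l^p\le\frac1D\sum_b\Big(\sum_l\Lambda_l|\tau^l_b(x)-\tau^l_b(y)|\Big)^p\le(2\|h\|)^p.
\]
Define $U\ge0$ by
\[
U^p:=\frac1N\sum_l\big(\|h-\rho^l\|^p+\|\rho^l\|^p\big).
\]
Parts (ii) and (iv) of Proposition~\ref{prop:key} and the triangle inequality give
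\begin{align}
\big|\,\|\Phi(x)-\Phi(y)\|-U\big|\le4\Big(\frac1N\sum_l\Gamma_l^p\Big)^{1/p}+9\sigma\|h\|\le17\sigma\|h\|.\label{eq:U}
\end{align}

Since $\rho^l_i$ lies between $0$ and $h_i$, we have $U\le\|h\|$. For a lower bound, fix $i$ with $a:=\max\{|x_i|,|y_i|\}>0$. Let $\theta^l$ and $\phi^l$ be the scalar functions $\theta_i^t$ and $r_i^t$ of the $l$th rule, at the thresholds $t=\max\{\tau^l(x),\tau^l(y)\}$. Put $\omega_l:=\lambda_l\theta^l(a)/a$.

The thresholds are nonincreasing in $l$, because $W_{2k}\le W_k$. Also $\lambda_{l+1}=\sigma\lambda_l$. Thus $\omega_{l+1}\le\sigma\omega_l$, and at most one index has $\sigma<\omega_l<1$. Every other index falls into one of two cases.
\begin{itemize}
\item If $\omega_l\ge1$, then $\phi^l(a)=a$. By concavity, $\phi^l$ is the identity on $[-a,a]$. Hence $\rho^l_i=h_i$.
\item If $\omega_l\le\sigma$, then $\phi^l(a)\le\sigma a$. When $x_iy_i\ge0$, concavity gives $|\rho^l_i|\le(\phi^l(a)/a)|h_i|\le\sigma|h_i|$. When $x_iy_i<0$, we have $|\rho^l_i|\le2\sigma a\le2\sigma|h_i|$.
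\end{itemize}
In both cases, $|h_i-\rho^l_i|^p+|\rho^l_i|^p\ge(1-2\sigma)^p|h_i|^p$. Summing over $i$ and $l$ yields
\[
U\ge(1-1/N)^{1/p}(1-2\sigma)\|h\|\ge(1-3\sigma)\|h\|.
\]
Together with \eqref{eq:U}, this proves the lemma. \hfill$\blacksquare$

\medskip
We now apply the lemma recursively to the postponed parts. For $j\ge1$, let $\sigma_j=\eps/(100j^2)$, and let $N_j$ and $\delta_j$ be the corresponding parameters in \eqref{eq:stage}. Put $s_1=s$ and $s_{j+1}=\lfloor\sqrt{\delta_j}\,s_j\rfloor$. This sequence reaches $0$.

When $s_j=0$, let $F_j$ be the map of length $0$. Otherwise, take a $(2s_j,\delta_j)$-expander from Proposition~\ref{prop:random} (with $K=\min\{2s_j,n\}$), and let $M_j$ be its number of buckets. With the rules of stage $j$, define on $\Sigma_{s_j}$
\[
F_j(x):=N_j^{-1/p}\big(Hz^l(x),\,F_{j+1}(r^l(x))\big)_{l\in[N_j]}.
\]
This is well defined by Proposition~\ref{prop:key}(i). By Lemma~\ref{lm:stage}, $F_1$ multiplies every distance by a factor between $\prod_j(1-20\sigma_j)$ and $\prod_j(1+20\sigma_j)$. Since $\sum_j20\sigma_j<\eps/3$, it is an $\eps$-isometry.

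The length of $F_1$ is $\sum_jN_1\cdots N_jM_j$, where the sum is over the indices with $s_j\ge1$. We bound it with three estimates. First, $1/\delta_j\ge100^{N_j}\ge N_j^8$. Second, $s_j\le s\prod_{i<j}\delta_i^{1/2}$. Third, the inequality $1+\log u\le2\sqrt u$ for $u\ge1$ gives
\[
s_j\log(en/s_j)\le2\sqrt{s_j/s}\;s\log(en/s).
\]
Write $a_j=\log(1/\delta_j)$. The length is then at most a constant times
\begin{align}
s\log(en/s)\sum_{j\ge1}\exp\Big(3a_j-\frac18\sum_{i<j}a_i\Big).\label{eq:sum}
\end{align}

By \eqref{eq:stage}, $a_j$ is comparable to $\sigma_j^{-p}\log(1/\sigma_j)$, with constants that depend only on $p$. Hence $a_i\ge c_pa_j$ whenever $j/2\le i<j$. So there is $j_0=j_0(p)$ such that, for $j>j_0$, the exponent in \eqref{eq:sum} is at most $-a_j\le-j$. Each of the first $j_0$ terms is at most $\exp(O_p(\eps^{-p}\log(1/\eps)))$. This proves the upper bound. \hfill$\blacksquare$

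\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:random}}
Let $D=\lceil(2+\log(n/K))/\delta\rceil$ and $B=\lceil e^2K/\delta\rceil$. Take $D$ groups of $B$ buckets, and join each coordinate to an independent uniform bucket in each group.

Fix a set of $k\le K$ coordinates and reveal its $Dk$ edges one at a time. Each edge hits an earlier bucket with conditional probability at most $k/B$. With $u=\lceil\delta Dk\rceil$, the probability that the set fails to expand is at most
\[
\binom{Dk}{u}\Big(\frac kB\Big)^u\le\Big(\frac{ek}{\delta B}\Big)^u\le\Big(\frac k{eK}\Big)^{\delta Dk}.
\]
There are at most $(en/k)^k$ such sets. Their total failure probability is at most $\big((n/K)e^{1-\delta D}\big)^k\le e^{-k}$. Since $\sum_{k\ge1}e^{-k}<1$, some outcome is a $(K,\delta)$-expander with $DB$ buckets. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lower}}
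Take $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates. Consider the vectors that have one entry $\pm1$ in each block and are zero elsewhere. They correspond to words of length $s$ over an alphabet of size $Q=2\lfloor n/s\rfloor\ge\max\{2,n/s\}$.

A Hamming ball of radius $s/8$ contains at most $2^{0.55s}Q^{s/8}\le Q^{0.7s}$ words. A greedy choice therefore gives at least $Q^{0.3s}$ words with pairwise Hamming distance above $s/8$. The $\ell_p$ distances between the corresponding vectors lie between $s^{1/p}/4$ and $2s^{1/p}$. Since $\eps\le1/2$, the distances between their images lie between $s^{1/p}/8$ and $3s^{1/p}$. Comparing volumes of balls in $\R^m$ gives $Q^{0.3s}\le49^m$. The claim follows because $\log Q\ge\frac13\log(en/s)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:coll}}
Let $S=\supp a$. By expansion, every nonempty $S'\subseteq S$ has at least $(1-2\delta)D|S'|$ buckets with exactly one neighbor in $S'$. So some $i\in S'$ is adjacent to at least $(1-2\delta)D$ of these buckets. Starting from $S'=S$, mark those edges of $i$, remove $i$ from $S'$, and repeat. In the end, each bucket has at most one marked edge, and each $i\in S$ has at most $2\delta D$ unmarked edges.

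Write $v=v'+v''$, where $v'$ is the restriction of $v$ to the marked edges. Then $\|Hv'\|=\|v'\|_E$ and $\|v''\|_E\le(2\delta)^{1/p}\|a\|$. H\"older's inequality in each bucket gives $\|Hv''\|\le L\|v''\|_E$. Hence
\[
\big|\,\|Hv\|-\|v\|_E\big|\le\|Hv''\|+\|v''\|_E\le(L+1)(2\delta)^{1/p}\|a\|.
\]
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:order}}
Pad both lists with zeros as needed. Let $d$ be the $L$th largest of the numbers $|u_i-u'_i|$, and put $\Psi(a)=\max\{|a|-d,0\}$. Since $\Psi$ is convex, for $a\ge b$ and $a'\ge b'$ we have
\[
\Psi(a-a')+\Psi(b-b')\le\Psi(a-b')+\Psi(b-a').
\]
Removing inversions one at a time shows that pairing the two lists in sorted order minimizes the sum of $\Psi$. Therefore
\[
\sum_{j\in I}|u_{(j)}-u'_{(j)}|\le Ld+\sum_j\Psi(u_{(j)}-u'_{(j)})\le Ld+\sum_i\Psi(u_i-u'_i).
\]
The right side is the sum of the $L$ largest of the numbers $|u_i-u'_i|$. \hfill$\blacksquare$

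\end{document}
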